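# Controllability of Random Hypergraphs with Polynomial Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how the cost of controlling the tensor dynamics of a $k$-uniform hypergraph grows with its number of nodes $n$. For undirected graphs ($k=2$), a bounded number of control nodes forces a worst-case energy of $\exp(\Omega(n/\log n))$ in unit time. We prove that for every fixed $k\ge3$, even or odd, almost every $k$-uniform hypergraph can be steered exactly between any two states of the unit ball, in unit time, from any $k-1$ of its nodes, with energy polynomial in $n$. Fewer nodes never suffice. The result holds for random hypergraphs with hyperedge probability between $n^{-1}\log^{10}n$ and $1/2$, and we obtain versions for sparser hypergraphs with prescribed control nodes. The proofs combine a quantitative Lie saturation method, a generalized Lyapunov equation, and random matrix estimates.

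## I. Introduction

Two questions are central to the control of networks: how many nodes must receive an input, and how large the inputs must be. Both have been studied mainly for the linear dynamics
$$\dot x=Ax+Bu,\tag{1}$$
where $A$ is the adjacency matrix of a graph with $n$ nodes and $B$ selects $m$ control nodes. Liu *et al.* [1] related the minimum number of control nodes (MCN) to maximum matchings. O'Rourke and Touri [2] proved Godsil's conjecture that almost every graph is controllable by one input.

The answer to the second question is negative. Yan *et al.* [3], [4], Pasqualetti *et al.* [5] and Olshevsky [6] showed, in several settings, that the energy $\int|u|^2dt$ becomes prohibitive when a large undirected network is driven from few nodes. Suitably asymmetric weights [7] or a time-varying topology [8] can lower the energy. On the other hand, Zhao and Cortés [9] proved that discrete-time symmetric networks remain difficult to control when bilinear inputs are placed on finitely many edges.

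Chen *et al.* [10] introduced the dynamics $\dot x=\mathsf Ax^{k-1}+Bu$ for a $k$-uniform hypergraph with adjacency tensor $\mathsf A$. Using a theorem of Jurdjevic and Kupka [11], they obtained a rank condition for controllability when $k$ is even. For odd $k$ the condition gives only accessibility. They linked the MCN informally to control energy, and asked for a theory of Gramians and Lyapunov equations. Later work treats temporal hypergraphs [12] and structural controllability [13]. To our knowledge, it has not been known whether hypergraphs share the energy barrier of graphs. We show that typical hypergraphs do not. Our main contributions, for fixed $k\ge3$ and hyperedge probability $p\le1/2$, are the following.

- If $np\ge\log^{10}n$, then with probability tending to one, **every set of $k-1$ nodes controls the hypergraph with energy polynomial in $n$** (Theorem 2). In particular, almost all $k$-uniform hypergraphs have MCN equal to $k-1$, for both parities of $k$.
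- For $k\ge4$ and one prescribed set of $k-1$ nodes, the same conclusion holds as soon as $np\to\infty$. This condition is necessary even for controllability.
- For a prescribed set of $m$ nodes, $k-1\le m\le n/2$, let $\Delta=np\binom m{k-2}$. With probability tending to one, the system is uncontrollable if $\Delta\to0$ and has polynomial energy if $\Delta\ge\log^{13}n$ (Theorem 3).
- For an arbitrary uniform hypergraph, we define a Gramian whose positivity implies strong controllability and whose least eigenvalue gives an upper bound on the energy (Theorem 1).

The upper bounds allow additional polynomial terms of lower degree that vanish at the origin and have polynomially bounded coefficients. For example, take any graph and add random three-node interactions with $p=1/2$ and strength $n^{-100}$. After rescaling the state, Theorem 2 shows that two control nodes and polynomial energy then suffice with probability tending to one.

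The reason is that control nodes of a hypergraph switch whole link graphs on and off. One matrix has only $\ell+1$ powers of degree at most $\ell$, whereas two noncommuting matrices have $2^\ell$ products of length $\ell$. Products of length $O(\log n)$ can therefore span the state space, and we show that they can be implemented at polynomial cost. Our calculus is a quantitative form of the saturation method of [11]. The Gramian is that of bilinear systems theory, used in [9] for lower bounds under small inputs. The spanning estimate uses the notion of a quantum expander [14]–[16].

The rest of the paper has five sections. Section II gives the model, the lower bound for graphs, and the probabilistic tools. Section III develops the deterministic theory, and Section IV treats random hypergraphs. We discuss limitations in Section V and conclude in Section VI.

## II. Preliminaries

### A. Hypergraph Dynamics

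Fix $k\ge3$. Let $\mathsf G$ be a $k$-uniform hypergraph with nodes $1,\dots,n$, where $n\ge k$, and hyperedge set $\mathcal E$. The drift $f(x)=\mathsf Ax^{k-1}$ of [10] has components
$$f_i(x)=\sum_{e\in\mathcal E,\ e\ni i}\ \prod_{j\in e\setminus i}x_j .$$
Given a set $D$ of control nodes, we consider
$$\dot x=f(x)+g(x)+\sum_{i\in D}u_i\mathbf e_i .\tag{2}$$
The model of [10] has $g=0$. The term $g$ can represent damping or smaller hyperedges.

Let $\mathcal P$ be the space of polynomial vector fields of degree at most $k-1$. For $X\in\mathcal P$, let $\|X\|_1$ be the sum of the absolute values of its coefficients. We identify vectors with constant fields and matrices with linear fields. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

*Definition 1:* The set $D$ has *cost exponent* $C$ if the following holds. For all $x_0,x_1\in\mathbb R^n$, all $T>0$, and all $g\in\mathcal P$ of degree at most $k-2$ with $g(0)=0$, some input drives (2) from $x(0)=x_0$ to $x(T)=x_1$ with
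$$|u(t)|,\ |x(t)|\le\big(n+|x_0|+|x_1|+\|g\|_1+T^{-1}\big)^C .\tag{3}$$

This implies strong controllability. For $g=0$, $T=1$ and states in the unit ball, the energy is at most $(n+3)^{2C}$.

*Definition 2:* Let $V$ be the complement of $D$, and let $N=|V|$. For $J\subseteq D$ with $|J|=k-1$, the *link vector* $v_J\in\mathbb R^V$ is the indicator of $\{a:J\cup\{a\}\in\mathcal E\}$. For $|J|=k-2$, the *link matrix* $S_J$ is the adjacency matrix of the graph on $V$ in which $\{a,b\}$ is an edge when $J\cup\{a,b\}\in\mathcal E$.

Vectors and matrices indexed by $V$ are extended by zero to $\mathbb R^n$.

The *closure* of $D$ is obtained by repeatedly adding a node that forms a hyperedge with $k-1$ nodes already present. For $g=0$, the states supported on the closure form an invariant subspace. Controllability therefore requires the closure to contain every node. In particular, it requires $|D|\ge k-1$.

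### B. Standard Graphs

For comparison, we record a version of the known energy barrier [5], [6].

*Proposition 1:* Let $A$ be symmetric, let the columns of $B$ be $m$ distinct standard basis vectors, and put $\Lambda=2+\log_2(1+T\|A\|)$. There are two states in the unit ball such that every input driving (1) from the first to the second in time $T$ has energy at least $T^{-1}4^{n/(2m\Lambda)-1}$.

*Proof:* Reversing time if necessary, assume that at least $n/2$ eigenvalues are nonpositive. Cover them by at most $\Lambda$ intervals, namely $[-1/T,0]$ and intervals of the form $[-2a,-a]$. One of these has a spectral subspace $H$ of dimension at least $n/(2\Lambda)$.

Let $r=\lceil n/(2m\Lambda)\rceil-1$. On this interval, for $0\le t\le T$, the function $\lambda\mapsto e^{t\lambda}$ is within $2^{-r}$ of its Taylor polynomial of degree less than $r$ at the midpoint. For $[-2a,-a]$ this follows from $(ta)^re^{-ta}\le r!$. Since $rm<\dim H$, some unit vector $z\in H$ satisfies $B^\top A^jz=0$ for $j<r$. Hence $|B^\top e^{tA}z|\le2^{-r}$, and steering $0$ to $z$ requires $1\le2^{-r}\int_0^T|u|dt$. The Cauchy–Schwarz inequality completes the proof. ∎

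Thus a graph needs $\Omega(n/\log^2n)$ control nodes to have polynomial energy in unit time.

### C. Random Matrices

In the random hypergraph $\mathsf G_k(n,p)$, each $k$-set is a hyperedge independently with probability $p\le1/2$. Put $q=p(1-p)$ and $\sigma^2=Nq$. An event is *likely* if it fails with probability $O(n^{-a})$, where the constant $a$ can be prescribed as large as we wish. Other constants may depend on $a$ and $k$. We use four known results.

Let $Z_e$ be independent centered real matrices of dimension at most $n^2$, with $\|Z_e\|\le R$. Define
$$s^2=\max\Big(\Big\|\sum_e\mathbb EZ_eZ_e^\top\Big\|,\Big\|\sum_e\mathbb EZ_e^\top Z_e\Big\|\Big),\qquad \nu^2=\sup_{\|M\|_F=1}\sum_e\mathbb E\langle Z_e,M\rangle^2 .$$

**(F1)** (Matrix Bernstein inequality [17].) It is likely that $\|\sum Z_e\|\le C(s\sqrt{\log n}+R\log n)$.

**(F2)** ([18, Sec. 2.3.2].) It is likely that $\|\sum Z_e\|\le2.1s+C(\nu+R)\log^2n$. This is the sharp matrix concentration theorem applied to the self-adjoint dilation, simplified by $\|X_{\rm free}\|\le2s$ and Young's inequality.

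**(F3)** (Decoupling [19].) Let $\zeta_e$ be independent random variables, $\zeta'$ an independent copy, and $B_{ee'}$ fixed matrices. Then
$$\mathbb P\Big(\Big\|\sum_{e\ne e'}\zeta_e\zeta_{e'}B_{ee'}\Big\|\ge Ct\Big)\le C\,\mathbb P\Big(\Big\|\sum_{e\ne e'}\zeta'_e\zeta_{e'}B_{ee'}\Big\|\ge t\Big).$$

We apply (F3) to centered Bernoulli($p$) variables. To bound the deviation of $\sum_{e,e'}\zeta_e\zeta_{e'}B_{ee'}$ from its mean, it then suffices to bound two things. One is the *decoupled sum* $\sum_{e,e'}\zeta'_e\zeta_{e'}B_{ee'}$. The other is the pair of *diagonal sums* $\sum_e\eta_eB_{ee}$, with $\eta_e=\zeta_e^2-q$ or $\eta_e=\zeta_e\zeta'_e$. In both cases the $\eta_e$ are independent and centered, with $|\eta_e|\le1$ and variance at most $q$.

**(F4)** ([20, Lemmas 3.4 and 3.5].) Suppose that $N\sim n$ and $np\ge\log^{10}n$, and let $S$ be the adjacency matrix of $G(N,p)$. The following events are likely.

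- The fraction of eigenvalues of $S/\sigma$ in a fixed interval is within any fixed tolerance of its semicircle measure, whose density is $\frac1{2\pi}\sqrt{(4-\lambda^2)^+}$.
- A given subinterval of $[-1,1]$ of length $l\ge\log^{-3}n$ contains at least $Nl/4$ eigenvalues of $S/\sigma$.
- For a fixed subspace $H$ and a vector $v$ of independent Bernoulli($p$) entries, the projection of $v-p\mathbf 1$ onto $H$ has norm at least $\sqrt{q\dim H}-\log n$.

Finally, for a pair $h=\{b,c\}\subseteq V$, put $F_h=\mathbf e_b\mathbf e_c^\top+\mathbf e_c\mathbf e_b^\top$. Direct computation gives
$$\sum_hF_hXF_h=(\operatorname{tr}X)I+X^\top-2\operatorname{diag}X,\qquad\sum_hF_h^2=(N-1)I.\tag{4}$$

## III. Control Cost of Uniform Hypergraphs

### A. Cheap Vector Fields

*Definition 3:* A map $\Gamma(\theta,x)$, where $\theta$ is a parameter, is *realized with error $\epsilon$ and cost $E$* if the following holds for every $g\in\mathcal P$ with $\|g\|_1\le1/E$. There is a continuous map $\Psi$ with $|\Psi-\Gamma|\le\epsilon$ such that (2) can be driven from $x$ to $\Psi(\theta,x)$ in time at most $E$, with $|u(t)|,|x(t)|\le E$.

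The input may depend on $\theta$, $x$ and $g$. Costs add under composition.

*Definition 4:* Let $L\ge n$ and $c\ge1$. A field $X\in\mathcal P$ is *$(L,c)$-cheap* if $\|X\|_1\le L^c$ and, for every $0<\delta\le L^{-c}$, the Euler step
$$(s,x)\mapsto x+sX(x),\qquad0\le s\le\delta,\quad|x|\le\delta^{-1/c},$$
is realized with error $\delta^{1+1/c}$ and cost $\delta^{-c}$. It is *reversible* if both $X$ and $-X$ are cheap.

Cheapness persists when $L$ or $c$ increases. In the statements below, hypotheses refer to $(L,c)$ and conclusions to $(L,c')$, where **$c'$ depends only on $c$ and $k$**. We will nest these statements only a bounded number of times.

*Lemma 1:*

(a) The drift $f$ is cheap, and $\mathbf e_i$ is reversible for $i\in D$.

(b) A combination of at most $L^c$ cheap fields with coefficients in $[0,L^c]$ is cheap. If $b$ is a reversible vector and $h$ is a scalar polynomial of degree at most $k-1$ with coefficients bounded by $L^c$, then $h(x)b$ is reversible.

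(c) If for every $L'\ge L$ there is an $(L',c)$-cheap field $X'$ with $\|X'-X\|_1\le1/L'$, then $X$ is cheap.

(d) Let $\gamma$ be the map obtained by following at most $L^c$ reversible affine fields in succession, each for unit time. Suppose that the linear part of the transition map between any two times, forward or backward, has norm at most $L^c$. If $X$ is cheap, then so is $\gamma_*X=(\nabla\gamma)\,X\circ\gamma^{-1}$.

(e) If $X$ and $Y$ are reversible and $Y$ is affine, then $[Y,X]=(\nabla X)Y-(\nabla Y)X$ is reversible.

(f) If $X$ is cheap, $b$ is a reversible vector, and $X(x+\lambda b)=\sum_{j=0}^r\lambda^jX_j(x)$, then $X_r$ and $(-1)^rX_r$ are cheap.

*Proof:* The bounds on $\|\cdot\|_1$ hold because the degrees are bounded and $n\le L$. Let $\delta\le L^{-c'}$ and $|x|\le\delta^{-1/c'}$. Let $\kappa$ denote constants depending only on $c$ and $k$, and write $\alpha\lesssim\beta$ for $\alpha\le\delta^{-\kappa/c'}\beta$. Fixed powers of $L$ and $|x|$ are $\lesssim1$, and so are the fields and their derivatives near $x$. For large $c'$, an error $\lesssim\delta^{1+1/c}$ is at most $\delta^{1+1/c'}$, and points of norm $\lesssim1$ lie in the domains of the realizations used below.

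(a) For $f$, use $u=0$ for time $s$. For $\pm\mathbf e_i$, use $u_i=\pm s/\delta^2$ for time $\delta^2$. Both errors are $\lesssim\delta^2$.

(b) For $\sum\alpha_jX_j$, compose realized steps of $X_j$ of lengths $\alpha_js$, at scale $L^c\delta$. For $h(x)b$, compose steps of $b$ and $-b$ of lengths $sh(x)^+$ and $sh(x)^-$, at scale $\delta(1+\sup|h|)$. The error is $\lesssim\delta^{1+1/c}+\delta^2$ and the cost is $\lesssim\delta^{-c}$.

(c) Use the realized step of $X'$ for $L'=\delta^{-1/c}$. The error is $\lesssim\delta^{1+1/c}$.

(d) We first realize $\gamma^{\pm1}$ on a ball of radius $M\ge L$. By variation of constants, the exact trajectories stay in a ball of radius $M^\kappa$. Replace each unit-time flow by $1/\eta$ realized steps of length $\eta$. Each step deviates from the exact flow by at most $\eta^{1+1/c}+M^\kappa\eta^2$. These deviations are propagated by the exact affine transition maps, so the total error is at most $L^{2c}(\eta^{1/c}+M^\kappa\eta)$.

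Take $1/\eta$ to be a sufficiently large fixed power of $M$, rounded up. The error is then at most $1/M$, which also shows inductively that all steps are defined. The cost is at most a fixed power of $M$.

Now take $M=\delta^{-2}$, and compose the realizations of $\gamma^{-1}$, of the Euler step of $X$, and of $\gamma$. Since $\gamma$ is affine,
$$\gamma\big(\gamma^{-1}x+sX(\gamma^{-1}x)\big)=x+s\gamma_*X(x).$$
The error is $\lesssim\delta^{1+1/c}$ and the cost is at most $\delta^{-\kappa}$.

(e) Let $\gamma$ be the unit-time flow of $\mp\epsilon Y$. For small $\epsilon$, the field $(\gamma_*X-X)/\epsilon$ is within $L^\kappa\epsilon$ of $\pm[Y,X]$. Apply (d), (b) and (c), with $1/\epsilon$ a fixed power of $L'$.

(f) Apply (d) to the translation by $-\lambda b$, and divide by $|\lambda|^r$. Then use (c), with $|\lambda|$ a fixed power of $L'$. ∎

Since $f$ is affine in each variable, (f) shows that $\partial_if$ is reversible for $i\in D$. By (e), the mixed derivative $\partial_Jf$ is reversible for every nonempty $J\subseteq D$ with $|J|\le k-1$. Write $y$ for the restriction of $x$ to $V$. Up to components along $\mathbf e_i$, $i\in D$,
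$$\partial_Jf=v_J\quad(|J|=k-1),\qquad\partial_Jf=S_Jy+\sum_{i\in D\setminus J}x_iv_{J\cup\{i\}}\quad(|J|=k-2).$$
By (b), **all link vectors and link matrices are reversible**, with $L=n$ and $c=c(k)$.

### B. The Link Gramian

Iterating Lemma 1(e) along a product of $\log n$ matrices would make the exponent grow with $n$. The next lemma avoids this loss.

*Lemma 2:* Let $S_j$ be reversible matrices, and let $b$ and $b_1,\dots,b_m$ be reversible vectors, with $m\le L^c$.

(a) If $\|S_j\|\le1$ and $\ell\le c\log L$, then $S_\ell\cdots S_1b$ is reversible.

(b) If $\sum_j\|S_j\|^2\le1/2$ and
$$W=\sum_ib_ib_i^\top+\sum_jS_jWS_j^\top,\tag{5}$$
then $W^{1/2}z$ is reversible whenever $|z|\le1$.

*Proof:* (a) Consider the entire function
$$h(\tau)=\tau^{-\ell}(e^{\tau S_\ell}-I)\cdots(e^{\tau S_1}-I)b .$$
It satisfies $h(0)=S_\ell\cdots S_1b$ and $|h(\tau)|\le e^{\ell|\tau|}|b|$. For $\tau\in[1,2]$, it is a combination of $2^\ell$ vectors $\gamma_*b$, whose transition maps have norm at most $e^{2\ell}\le L^{2c}$. By Lemma 1(d) and (b), $h(\tau)$ is reversible.

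We extrapolate to $0$ from the points $\tau_i=1+i/r$, $0\le i\le r$. The Lagrange weights $l_i$ satisfy
$$\sum_i|l_i|\le\sum_i\frac{(2r)^r}{i!\,(r-i)!}\le(4e)^r\le11^r .$$
By Cauchy's estimate on $|\tau|=44$, the Taylor polynomial of degree $r$ at $0$ approximates $h$ on $|\tau|\le2$ within $22^{-r}e^{44\ell}|b|$. Hence
$$\Big|h(0)-\sum_il_ih(\tau_i)\Big|\le2^{-r}e^{44\ell}|b| .$$
Given $L'\ge L$, take $r$ to be a large multiple of $\log L'$, and apply Lemma 1(b) and (c).

(b) For a word $\omega$ in the indices, let $S_\omega$ be the corresponding product, and let $\pi_\omega$ be the product of the norms of its factors. The unique solution of (5) is $W=\sum_{\omega,i}(S_\omega b_i)(S_\omega b_i)^\top$. Therefore $W^{1/2}z=\sum\alpha_{\omega i}S_\omega b_i$ for some coefficients with $\sum\alpha_{\omega i}^2\le1$. Since $\sum_{|\omega|=\ell}\pi_\omega^2\le2^{-\ell}$,
$$\sum_{|\omega|\ge\ell}\sum_i|\alpha_{\omega i}|\pi_\omega\le\sqrt{2m}\,2^{-\ell/2}.$$
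Thus truncation at length $O(\log L')$ gives an error of at most $1/L'$. The truncated sum lies in $\sqrt{2m}$ times the convex hull of the vectors $\pm S_\omega b_i/\pi_\omega$. These are reversible with parameter $L'$ by (a). By Carathéodory's theorem, $n+1$ of them suffice. Lemma 1(b) and (c) finish the proof. ∎

*Lemma 3:* If $\mathbf e_1,\dots,\mathbf e_n$ are all reversible, then Definition 1 holds with $n$ replaced by $L$ in (3), for some $C=C(c,k)$.

*Proof:* Let $\delta=1/\lceil(4L)^c\rceil$ and $|z|\le2$. For each $i$, apply $2/\delta$ realized steps of $\mathbf e_i$ of length $\delta z_i^+/2$, and as many of $-\mathbf e_i$ of length $\delta z_i^-/2$. This realizes $(z,x)\mapsto x+z$ on $|x|\le1/2$, with error $4n\delta^{1/c}\le1$ and cost $E=4n\delta^{-1-c}$.

For $|y_0|,|y_1|\le1/2$, the continuous map $z\mapsto z+y_1-\Psi(z,y_0)$ sends the ball $|z|\le2$ into itself. By Brouwer's theorem it has a fixed point. So $y_0$ can be driven exactly to $y_1$ at cost $E$.

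Now let $\lambda=2E(L+|x_0|+|x_1|+\|g\|_1+T^{-1})$, and substitute $x(t)=\lambda\tilde x(\lambda^{k-2}t)$. Then $\tilde x$ satisfies (2) with input $\lambda^{1-k}u$ and a perturbation of norm at most $\|g\|_1/\lambda\le1/E$. Drive $x_0/\lambda$ to $0$, and then $0$ to $x_1/\lambda$. In the original variables this takes time at most $2E/\lambda\le T$, and the remaining time is spent at the equilibrium $0$. Throughout, $|x|\le\lambda E$ and $|u|\le\lambda^{k-1}E$. ∎

*Definition 5:* Let $\alpha=(1+2\sum_J\|S_J\|^2)^{-1}$. The *link Gramian* of $(\mathsf G,D)$ is the $N\times N$ solution of
$$W=\sum_{J\subseteq D,\ |J|=k-1}v_Jv_J^\top+\alpha\sum_{J\subseteq D,\ |J|=k-2}S_JWS_J .$$

*Theorem 1:* For every $k\ge3$ there is $C=C(k)$ with the following property. If the link Gramian $W$ of $(\mathsf G,D)$ is positive definite, then $\mathsf G$ is strongly controllable from $D$. Moreover, Definition 1 holds with $n$ replaced by $n+1/\lambda_{\min}(W)$ in (3).

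*Proof:* Take $L=n+1/\lambda_{\min}(W)$. By Lemma 2(b) and Lemma 1(b), all unit vectors of $\mathbb R^V$ are reversible. Apply Lemma 1(a) and Lemma 3. ∎

### C. Expansion

Let $\Phi_0(X)=(\operatorname{tr}X)I/N$. Linear maps on $N\times N$ matrices carry the operator norm induced by $\|\cdot\|_F$.

*Lemma 4:* Let $N\ge2$. Let $Y_1,\dots,Y_d$ be reversible symmetric matrices on $\mathbb R^V$ with $\|Y_j\|\le K$, where $2\le K\le L^c$. Put $\Phi(X)=\frac1d\sum_jY_jXY_j$, and suppose that
$$\Phi(I)\succeq\tfrac12I,\qquad\|\Phi-\Phi_0\|\le\frac1{40K}.\tag{6}$$
If one unit vector $b\in\mathbb R^V$ is reversible, then all are.

*Proof:* The map $\Phi$ is self-adjoint on symmetric matrices and preserves the semidefinite order. It has one eigenvalue $\mu\in[3/4,5/4]$, with an eigenvector $H$ satisfying $\|H\|_F=1$ and $\operatorname{tr}H\ge0$. All other eigenvalues have modulus at most $1/(40K)$. For $t=\lceil\log N/\log K\rceil$ and symmetric $X$,
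$$\|\Phi^t(X)-\mu^t\langle H,X\rangle H\|\le40^{-t}N^{-1}\|X\|_F .$$
Take $X=I$. Since $\Phi^t(I)\succeq2^{-t}I$ and $\operatorname{tr}H\le\sqrt N$, we get $H\succeq2^{-t-1}\mu^{-t}N^{-1/2}I$. Taking $X=bb^\top$ then gives
$$\Phi^t(bb^\top)\succeq\frac1N\Big(\tfrac14(4\mu)^{-t}-40^{-t}\Big)I\succeq\frac{5^{-t}}{8N}I .$$
Apply Lemma 2(b) to $b$ and $S_j=Y_j/(K\sqrt{2d})$. The Gramian satisfies
$$W\succeq(2K^2)^{-t}\Phi^t(bb^\top)\succeq\frac{K^{-6t}}{8N}I\succeq\frac{(KN)^{-6}}{8N}I,$$
and the claim follows. ∎

## IV. Random Hypergraphs

In this section $L=n$, and $n$ is large. In Sections IV-A to IV-C we fix $D=J_0\cup\{i_1,i_2\}$ with $|J_0|=k-3$. Write
$$v=v_D,\qquad S_1=S_{J_0\cup\{i_1\}},\qquad S_2=S_{J_0\cup\{i_2\}}.$$
For a triple $e\subseteq V$, let $\xi_e$ be the indicator of $J_0\cup e\in\mathcal E$. The objects $v$, $S_1$, $S_2$ and $\xi$ are independent. For $w\in\mathbb R^V$, define the *weighted link*
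$$S(w)=\sum_e\xi_e\sum_{a\in e}w_aF_{e\setminus a}.$$
Up to components in $D$, the derivative of $\partial_{J_0}f$ along $w$ is
$$\partial_w\partial_{J_0}f=S(w)y+x_{i_1}S_1w+x_{i_2}S_2w .\tag{7}$$

We will use $v,S_1,S_2$ to produce a small subspace of reversible vectors. We will then use $\xi$ to show that their weighted links satisfy (6).

### A. Expansion of Weighted Links

*Lemma 5:* Suppose that $\sigma\ge1$. Let $w_1,\dots,w_d$ be fixed orthonormal vectors orthogonal to $\mathbf 1$, with $d\ge\log n$. Put $Y_j=S(w_j)/\sigma$, and define $\Phi$ as in Lemma 4. For suitable constants $C$ and $C'$, let
$$K=C\Big(1+\frac{\log^2n}\sigma\Big),\qquad\epsilon=C'K\sqrt{\frac{\log n}d}.$$
It is likely that $\|Y_j\|\le K$ for all $j$, that $\|\Phi-\Phi_0\|\le\epsilon$, and that $\Phi(I)\succeq(1-\epsilon)I$.

*Proof:* Let $P=\sum_jw_jw_j^\top$ and $\zeta_e=\xi_e-p$. Write $S(w)=M(w)+Z(w)$, where $M(w)=\mathbb ES(w)$.

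*Step 1: Norms.* If $w\perp\mathbf 1$, the off-diagonal entries of $M(w)$ are $-p(w_b+w_c)$. Hence $\|M(w)\|_F\le2\sigma|w|$. For fixed $|w|\le1$, the sum $Z(w)$ has $s^2\le3\sigma^2$, $\nu^2\le6q$ and $R\le3$. By (F2), it is likely that $\|M(w)\|$ and $\|Z(w)\|$ are at most $K\sigma/2$ for all the vectors $w=w_j$ and $w=P\mathbf e_a$. This proves the first claim.

Let $\star$ denote either the Kronecker product or the ordinary product. The matrix $\frac1d\sum_jY_j\star Y_j$ represents $\Phi$ in the first case and equals $\Phi(I)$ in the second.

*Step 2: Mixed and decoupled terms.* Let $G(w)$ be either $M(w)$ or an independent copy $Z'(w)$. Condition on $G$ satisfying the bounds of Step 1. We have
$$\sum_jG(w_j)\star Z(w_j)=\sum_e\zeta_e\sum_{a\in e}G(P\mathbf e_a)\star F_{e\setminus a}.$$
Moreover, $\sum_aG(P\mathbf e_a)^2=\sum_jG(w_j)^2\preceq dK^2\sigma^2I$. By (4), this sum has $s^2\le3dK^2\sigma^4$ and $R\le3K\sigma$. By (F1), its norm is likely $O(K\sigma^2\sqrt{d\log n})$. The same bound holds with the factors exchanged.

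*Step 3: Diagonal terms.* The diagonal coefficients of $\sum_jZ(w_j)\star Z(w_j)$ are the symmetric matrices
$$B_{ee}=\sum_{a,a'\in e}P_{aa'}F_{e\setminus a}\star F_{e\setminus a'} .$$
They satisfy $\|B_{ee}\|\le9$ and $B_{ee}^2\preceq9\sum_{a,a'\in e}P_{aa'}^2F_{e\setminus a}^2\star I$. For each $b$,
$$\sum_{a,c}(P_{aa}^2+P_{ab}^2+P_{ac}^2)\le3Nd .$$
The diagonal sums therefore have $s^2\le27d\sigma^2$. By (F1), Step 2 and (F3), it is likely that $\sum_jZ(w_j)\star Z(w_j)$ is within $O(K\sigma^2\sqrt{d\log n})$ of its mean $q\sum_eB_{ee}$.

*Step 4: Means.* For the ordinary product,
$$\sum_eB_{ee}=(N-2)(dI+P-2\operatorname{diag}P).$$
For the Kronecker product,
$$\sum_eB_{ee}=\sum_{\{b,c\}}(d-P_{bb}-P_{cc})F_{bc}\otimes F_{bc}+\sum_{a,a',c\ \rm distinct}P_{aa'}F_{a'c}\otimes F_{ac}.$$
The matrices $F_h\otimes F_{h'}$ are mutually orthogonal and have Frobenius norm $2$. So the last expression is within $\sqrt{12Nd}$ of $d\sum_hF_h\otimes F_h$. By (4) and $d\le N$, the two means, divided by $d\sigma^2$, are $I+O(1/d)$ and $\Phi_0+O(1/d)$.

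It remains to treat $\sum_jM(w_j)\star M(w_j)$. For the ordinary product it is positive semidefinite. For the Kronecker product, its Frobenius norm equals that of the Gram matrix $(\langle M(w_i),M(w_j)\rangle)_{ij}$, which is at most $4\sigma^2\sqrt d$. Adding the estimates proves the lemma. ∎

### B. A Reversible Subspace

Suppose first that $np\ge\log^{10}n$. Write $S_i=p\mathbf 1\mathbf 1^\top-pI+Z_i$. By (F2), it is likely that $\|Z_i\|\le2.2\sigma$. On this event, $S_1$ has a simple top eigenvalue $\lambda_1=Np+O(\sigma)$, and its other eigenvalues have modulus at most $2.3\sigma$.

Let $\psi\ge0$ be the unit Perron vector of $S_1$. The eigenvalue equation gives $|\psi-\mathbf 1/\sqrt N|=O(1/\sigma)$. With $\Pi=I-\psi\psi^\top$, we obtain
$$X_i:=\Pi S_i\Pi/\sigma=\Pi Z_i\Pi/\sigma+O(1/\sigma),\qquad\|X_i\|\le2.3 .\tag{8}$$

*Lemma 6:* Suppose that $np\ge\log^{10}n$, and fix $c_0>0$. It is likely that $\psi$, $X_1$ and $X_2$ are reversible. It is also likely that $v$ and $S_1$ determine a subspace of $\mathbb R^V$ of dimension $r=\lceil c_0\log n\rceil$ whose unit vectors are reversible, with a constant depending on $c_0$.

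*Proof:* At least $N/2$ coordinates of $\psi$ exceed $1/(2\sqrt N)$. Since $v$ is independent of $\psi$, we have $\langle\psi,v\rangle\ge1/(2\sqrt N)$ with probability at least $1-e^{-Np/2}$. Also,
$$|(S_1/\lambda_1)^\ell v-\langle\psi,v\rangle\psi|\le2^{-\ell}|v| .$$
Lemma 2(a) with $\ell=O(\log L')$, followed by Lemma 1(c) and (b), shows that $\psi$ is reversible. So is $S_i\psi$, by Lemma 1(e). The identity
$$\sigma X_iy=S_iy-(\psi^\top y)S_i\psi-(\psi^\top S_i\Pi y)\psi$$
and Lemma 1(b) show that $X_i$ is reversible.

The vectors $X_1^jv=3^j(X_1/3)^jv$, $0\le j<r$, are reversible by Lemma 2(a). It suffices to prove that the matrix with these columns has least singular value at least $C^{-r}$.

Divide $[-1,1]$ into intervals of length $1/(2r^2)$. For each interval, intersect the corresponding spectral subspace of $X_1$ with $\mathbf 1^\perp$. By (F4), it is likely that each intersection has dimension at least $N/(8r^2)-1$, and that the projection of $v$ onto it has norm at least $\sigma/(3r)-\log n\ge1$.

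Let $\phi$ be a polynomial of degree less than $r$ whose coefficient vector has norm $1$. Expansion in Chebyshev polynomials gives $\max_{[-1,1]}|\phi|\ge C^{-r}$. Markov's inequality gives $\max|\phi'|\le r^2\max|\phi|$ on $[-1,1]$. Hence $|\phi|\ge C^{-r}/2$ throughout one of the intervals, and $|\phi(X_1)v|\ge C^{-r}/2$. ∎

*Lemma 7:* Suppose that $np\to\infty$ and $np\le\log^{10}n$. With probability $1-o(1)$, the triple $v,S_1,S_2$ determines a subspace of $\mathbb R^V$ of dimension at least $\frac12\log^{11}n$ whose unit vectors are reversible.

*Proof:* Let $\ell=\lceil11\log_2\log n\rceil$. By Chernoff's bound on the degrees, it is likely that $\|S_i\|\le\log^{11}n$. Since $(\log^{11}n)^\ell=n^{o(1)}$, Lemma 2(a) shows that $S_\omega v$ is reversible for every $\omega\in\{1,2\}^\ell$.

Form a multigraph on $V$ in which the edges of $S_i$ have color $i$, and join a new root to the support of $v$. Suppose that two distinct paths of length at most $\ell+1$ lead from the root to the same node. Their union contains a path from the root together with one further edge closing a cycle, with $j\le2\ell+2$ edges in all. The expected number of such subgraphs is at most $\sum_jj(2Np)^j/N=o(1)$. Assume that there are none.

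Call $\omega$ *present* if some path of length $\ell+1$ from the root has colors $\omega$ after its first edge. Its endpoint $a_\omega$ is then at distance exactly $\ell+1$, and no other walk of that length reaches it. Thus $(S_{\omega'}v)_{a_\omega}$ equals $1$ for $\omega'=\omega$ and $0$ otherwise. The matrix with columns $S_\omega v$, for present $\omega$, therefore has least singular value at least $1$.

Fix $\omega$, and let $V_0$ consist of the root. For $j=1,\dots,\ell+1$, choose a set $V_j$ of $j+1$ unused nodes, each joined to $V_{j-1}$ by an edge of the required type. The pairs examined at each step are new. The number of candidates is thus binomial with mean at least $jNp/4$, and step $j$ fails with probability at most $e^{-jNp/32}$. These probabilities sum to $o(1)$. By Markov's inequality, at least half of the words are present with probability $1-o(1)$. ∎

### C. Three-Uniform Hypergraphs

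When $k\ge4$, the field $\partial_{J_0}f$ is reversible, so (7) gives the weighted links at once. When $k=3$, this field is the drift itself. We must then cancel the last term of
$$f(x+\lambda w)=f(x)+\lambda\,\partial_wf(x)+\lambda^2f(w),\tag{9}$$
whose sign does not change with $\lambda$. We do so with the rotations generated by commutators of the links.

*Lemma 8:* Suppose that $np\ge\log^{10}n$. It is likely that every cheap vector is reversible.

*Proof:* We work on the event of Lemma 6, and restrict $X_1$ and $X_2$ to $\psi^\perp\subset\mathbb R^V$.

*Step 1: Coupling of spectral windows.* Let $P$ be the spectral projection of $X_1$ for $[1.5,1.9]$. Let $Q$ be its spectral projection for a fixed interval of length $\eta<1$. By (F4), it is likely that $\operatorname{tr}P\ge\theta N$ for an absolute constant $\theta>0$, and that $\operatorname{tr}Q\le\eta N$.

Condition on $S_1$, and apply (F3) to $QZ_2PZ_2Q$. By (4), its mean is $q(\operatorname{tr}P)Q+O(1)$. The decoupled sum is $GZ_2Q$, where $G=QZ_2'P$ has rank at most $\eta N$ and likely has norm at most $3\sigma$. Given $G$, (4) yields $s^2\le9q\sigma^2(\eta N+1)$, while $\nu,R=O(\sigma)$. By (F2), the decoupled sum likely has norm at most $(C\sqrt\eta+o(1))\sigma^2$.

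The diagonal coefficients satisfy $0\preceq QF_hPF_hQ\preceq QF_h^2Q$. So the diagonal sums have $s\le\sigma$ and $R\le1$, and are likely $o(\sigma^2)$ by (F1). For a sufficiently small constant $\eta$, it follows that $QZ_2PZ_2Q\succeq\frac12\theta\sigma^2Q$. By (8),
$$|PX_2y|\ge\tfrac12\sqrt\theta\,|y|\qquad(y\in\operatorname{range}Q).\tag{10}$$
The same holds with $[-1.9,-1.5]$ in place of $[1.5,1.9]$.

*Step 2: The rotations have no almost fixed vector.* Let $\Omega_j=\operatorname{ad}_{X_1}^{2j+1}X_2$. These matrices are skew-symmetric, and $\|\Omega_j\|\le5^{2j+2}$. Put
$$\Omega(t)=\frac{e^{itX_1}X_2e^{-itX_1}-e^{-itX_1}X_2e^{itX_1}}{2i}=\sum_{j\ge0}\frac{(-1)^jt^{2j+1}}{(2j+1)!}\Omega_j .$$
Fix a finite smooth partition of unity on $[-2.3,2.3]$ by functions supported in intervals of length $\eta$. It is likely that (10) holds for all these intervals.

Let $\beta(\mu)=\int\hat\beta(t)e^{it\mu}dt$ be one of the functions, and suppose that it is supported in $(-\infty,0.5]$. We claim that
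$$PX_2\,\beta(X_1)=-2i\int\hat\beta(t)\,Pe^{itX_1}\Omega(t)\,dt .\tag{11}$$
In an eigenbasis of $X_1$, consider an entry whose row and column have eigenvalues $\lambda$ and $\mu$. The right side multiplies this entry of $PX_2$ by $\beta(\mu)-\beta(2\lambda-\mu)$. For $\lambda\ge1.5$ we have $2\lambda-\mu\ge0.7$, so the second term vanishes. This proves (11). The remaining functions are supported in $[-0.5,\infty)$, and for them we use the negative window.

Combining (10) and (11) and summing over the partition gives
$$|y|\le\int\rho(t)\,|\Omega(t)y|\,dt\qquad(y\in\psi^\perp),$$
where $\rho$ is a fixed integrable function. Since $\|\Omega(t)\|\le3$, we can truncate the integral and then the power series, with total error at most $|y|/2$. Hence $|y|\le C\sum_{j<r}|\Omega_jy|$ for constants $C$ and $r$. After dividing these $\Omega_j$ by $5^{2r}$, we have
$$\|\Omega_j\|\le1,\qquad\sum_{j<r}\Omega_j^\top\Omega_j\succeq c_1I\quad\text{on }\psi^\perp,$$
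for a constant $c_1>0$. They are reversible by a bounded number of applications of Lemma 1(e).

*Step 3: Averaging.* Let $b$ be cheap. Subtracting its reversible components along $\psi$ and $\mathbf e_i$, $i\in D$, we may assume that $b\in\psi^\perp$.

Let $\gamma$ and $\gamma'$ be independent products of $t$ independent factors, each uniform among the rotations $e^{\pm\Omega_j}$, $j<r$. We have
$$0\preceq\tfrac12(e^{\Omega_j}+e^{-\Omega_j})\preceq I-\tfrac13\Omega_j^\top\Omega_j .$$
Thus the random vector $z=\gamma^\top\gamma'b$ satisfies $|\mathbb Ez|\le e^{-c_2t}|b|$ for a constant $c_2>0$.

Put $G=\mathbb E[\gamma bb^\top\gamma^\top]$, let $G^\dagger$ be its pseudoinverse, and let $\alpha=\langle\gamma'b,G^\dagger\gamma b\rangle$. Every value of $\gamma b$ lies in the range of $G$. Averaging first over $\gamma'$ gives
$$\mathbb E[\alpha z]=\mathbb E[\gamma^\top GG^\dagger\gamma b]=b,\qquad\mathbb E\alpha^2=\operatorname{rank}G\le N .$$
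For $M>0$ we have $(M-\alpha)^+=M-\alpha+(\alpha-M)^+$. Therefore
$$\big|\mathbb E[(M-\alpha)^+z]+b\big|\le\big(Me^{-c_2t}+N/M\big)|b| .$$
Given $L'\ge n$, choose $M$ to be a fixed power of $L'$ and $t=O(\log L')$, so that the error is at most $1/L'$ in $\|\cdot\|_1$. The expectation on the left is a nonnegative combination of $(2r)^{2t}$ rotated copies of $b$, with total weight at most $M+\sqrt N$. By Lemma 1(d), (b) and (c), $-b$ is cheap. ∎

### D. Control from the Minimum Number of Nodes

*Theorem 2:* For every $k\ge3$ there is $C=C(k)$ such that the following holds for $\mathsf G_k(n,p)$ with $p\le1/2$.

(i) If $np\ge\log^{10}n$, then with probability $1-O(1/n)$ every set of $k-1$ nodes has cost exponent $C$.

(ii) If $k\ge4$ and $np\to\infty$, then a prescribed set of $k-1$ nodes has cost exponent $C$ with probability $1-o(1)$.

*Proof:* Fix $D$, and expose $v,S_1,S_2$. Take the subspace given by Lemma 6 if $np\ge\log^{10}n$, and by Lemma 7 otherwise. Choose an orthonormal basis $w_1,\dots,w_d$ of its intersection with $\mathbf 1^\perp$. These vectors are reversible and independent of $\xi$, so Lemma 5 applies conditionally.

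In the first case, $K$ is bounded by a constant independent of $c_0$, and $d\ge c_0\log n-1$. Thus (6) holds for a sufficiently large constant $c_0$. In the second case, $K=O(\log^2n)$ and $d\ge\frac12\log^{11}n-1$, so (6) holds again.

We next show that $\partial_w\partial_{J_0}f$ is reversible for $w=w_j$. For $k\ge4$, this is Lemma 1(e). For $k=3$, the vector $f(w)$ is cheap by (9) and Lemma 1(f), and hence reversible by Lemma 8. By Lemma 1(d) and (b), the field
$$|\lambda|^{-1}\big(f(x+\lambda w)-\lambda^2f(w)\big)=\pm\,\partial_wf+|\lambda|^{-1}f$$
is cheap with parameter $L'$ when $|\lambda|$ is a fixed power of $L'$. Lemma 1(c) gives the claim.

The vectors $S_1w_j$ and $S_2w_j$ are reversible by Lemma 1(e). So (7) and Lemma 1(b) show that each $S(w_j)/\sigma$ is reversible. By Lemma 4 with $b=w_1$, all unit vectors of $\mathbb R^V$ are reversible. Lemma 3 then gives a cost exponent that does not depend on $n$ or $p$.

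This proves (ii). Under the hypothesis of (i), every event used was likely. Taking $a=k$ and a union bound over the sets $D$ proves (i). ∎

*Corollary 1:* Fix $k\ge3$. For all but a fraction $O(1/n)$ of the $k$-uniform hypergraphs on $n$ labeled nodes, the MCN for strong controllability is $k-1$. Moreover, any $k-1$ nodes can steer the state between any two points of the unit ball in unit time with energy $n^{O_k(1)}$.

*Proof:* Apply Theorem 2(i) with $p=1/2$, and recall from Section II-A that $k-1$ nodes are necessary. ∎

*Remark:* The density condition in Theorem 2(ii) is sharp. With probability at least $(1-p)^n\ge4^{-np}$, no hyperedge contains $D$, and then $D$ equals its closure.

### E. Sparse Hypergraphs

*Theorem 3:* Fix $k\ge3$. Let $D$ be a prescribed set of $m$ nodes of $\mathsf G_k(n,p)$, where $k-1\le m\le n/2$ and $p\le1/2$. Put $\Delta=np\binom m{k-2}$.

(i) If $\Delta\to0$, then with probability $1-o(1)$ the system (2) with $g=0$ is not controllable.

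(ii) If $\Delta\ge\log^{13}n$, then with probability $1-o(1)$ the set $D$ has a cost exponent depending only on $k$.

*Proof:* (i) Suppose that the closure of $D$ has at least $2m$ nodes. The first $m$ nodes added use $m$ distinct hyperedges, all within a set of $2m$ nodes containing $D$. This has probability at most
$$\binom nm\left(\binom{2m}{k-1}p\right)^m\le(C\Delta)^m=o(1).$$

(ii) If $\binom m{k-2}\le\log^3n$, then Theorem 2(i) applies to a subset of $D$. Otherwise we argue as in the Alon–Roichman theorem [21]. Let $d=\lceil\log^2n\rceil$ and $r=\lfloor\binom m{k-2}/(2d)\rfloor$. Choose $d$ disjoint groups of $2r$ link matrices. In group $j$, add half of the matrices, subtract the other half, and divide by $\hat\sigma=\sqrt{2rNq}\ge\log^5n$. Call the result $Y_j$.

The $Y_j$ are reversible, independent and centered. Each has $s\le1$, $\nu^2\le2/N$ and $R\le1/\hat\sigma$, so $\|Y_j\|\le3$ is likely by (F2). By (4), $\mathbb E\Phi=\Phi_0+O(1/N)$ and $\mathbb E\Phi(I)=(1-1/N)I$.

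Apply (F1) to the centered versions of $(Y_j\star Y_j)\mathbf 1_{\{\|Y_j\|\le3\}}$. The truncation changes the means by $o(1)$, because $\|Y_j\|\le n^k$ always and we may take $a>2k$. The averages deviate from their means by $O(\sqrt{\log n/d})=o(1)$. Hence (6) holds with $K=3$.

Finally, $Np\binom m{k-1}\to\infty$, so some link vector is nonzero with probability $1-o(1)$. Lemmas 4 and 3 finish the proof. ∎

In particular, suppose that $p\ge n^{1-k}\log^{14}n$ and $np\to0$. Then the number of prescribed nodes needed for controllability and the number needed for polynomial energy are both $(np)^{-1/(k-2)}$, up to a power of $\log n$.

## V. Discussion

Proposition 1 and Corollary 1 concern the same model, at $k=2$ and at $k\ge3$. For polynomial energy in unit time, every undirected graph needs $\Omega(n/\log^2n)$ control nodes, while almost every hypergraph needs only $k-1$. In the range of Theorem 2(i), this holds regardless of which nodes are chosen.

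The results are asymptotic. We have not optimized $C(k)$, and the value produced by the proof is large. The inputs use knowledge of the hypergraph, and the state may make polynomially large excursions. The condition of Theorem 1 is sufficient but not necessary: the link Gramian of a long even uniform hyperchain is singular, although the hyperchain is controllable from its first $k-1$ nodes [10]. We make no claim that every controllable hypergraph has polynomial energy.

Two ranges remain open. The first is $k=3$ with two control nodes, when $np\to\infty$ but $np<\log^{10}n$. The second is the gap between the two hypotheses of Theorem 3.

## VI. Conclusion

In this paper, we showed that for each fixed $k\ge3$, almost all $k$-uniform hypergraphs are strongly controllable from the least possible number of nodes with energy polynomial in their size. We also gave a Gramian bound valid for both parities of $k$, and found the number of prescribed control nodes for sparse random hypergraphs, in the range stated above, up to logarithmic factors. It would be valuable to determine the true exponent of the energy, to treat hypergraphs with given degree distributions, and to achieve comparable bounds by feedback.
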